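# On the reserve behind a coordination mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer can rule out coordination failure with a guarantee that nobody uses, but only if it could honor that guarantee. We determine how much money this takes. Risk-neutral players of a finite game with commonly known monetary payoffs are offered optional contracts, each of which commits its signer to a possibly mixed strategy in exchange for contingent transfers. The *reserve* is the largest net payout over all strategy profiles. For an isolated equilibrium of index $+1$, the infimum reserve that makes it the only Nash equilibrium is the level of total regret beyond which every other component of approximate equilibria has index zero. For a strict equilibrium, with no limit on fines to signers, the infimum reserve for dominance solvability is a min-max over contractions of the strategy space, whereas global incremental deployability needs an arbitrarily small reserve. In stag hunts the first two quantities coincide, and they equal the lowest mountain pass of the adopters' total expected loss. In a $2\times2$ coordination game, the cheaper strict equilibrium is the risk-dominant one.

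## 1 Introduction

> *"If you've got a bazooka, and people know you've got it, you may not have to take it out."* (Henry Paulson, 2008)

### 1.1 Our question: The size of a guarantee that is never used

#### 1.1.1 Insurance as a coordination mechanism

Avramopoulos (2018) models the adoption of an Internet technology as a stag hunt and asks how an institution can bring about adoption by adding optional strategies. One of his answers is insurance. Insured adoption dominates defection, and once defection is gone, uninsured adoption dominates insured adoption. Everyone adopts and nobody buys a policy.

He remarks that the insurer may nevertheless have to commit a large budget. The players' reasoning relies on payments at profiles that never occur, and it breaks down if those payments could not be made. We therefore ask: *How small can the budget be if every promise must be payable at every profile?* The question makes sense for any finite game and any target equilibrium.

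#### 1.1.2 What implementation theory says

That guarantees can select an equilibrium without being paid out goes back at least to Dybvig and Spatt (1983). Monderer and Tennenholtz (2004) show that the cost of implementing a pure profile by promised payments is its total regret, so that every pure equilibrium is free. They count payments only at undominated profiles, which leaves the size of the promises unpriced.

#### 1.1.3 What index theory says

Govindan, Laraki, and Pahl (2023a), extending von Schemde and von Stengel (2008), prove that an equilibrium can be made unique by adding inferior replies if and only if it is isolated and has index $+1$. The added payoffs are unrestricted. At the other extreme, Govindan and Wilson (2005) show that a component of equilibria can be removed by duplicating strategies and perturbing payoffs arbitrarily little if and only if its index is zero. Govindan, Laraki, and Pahl (2023b) describe the equilibria that such small perturbations can produce. To our knowledge, what can be done with a given positive budget has not been determined.

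### 1.2 Our contributions and techniques

Avramopoulos examines his mechanisms under Nash equilibrium, dominance solvability, and maximality. We find the infimum reserve under each concept. Throughout, players are risk neutral, payoffs are commonly known, and a contract may prescribe a lottery.

#### 1.2.1 On the reserve for a unique equilibrium

Consider the mixed profiles whose total regret is below $B$. As $B$ grows, the components of this set merge and their indices add. For an isolated equilibrium of index $+1$, Theorem 1 shows that the reserve is exactly the level beyond which all components that miss the target have index zero. Arbitrarily small charges to the players suffice.

The construction follows the plan of the index papers cited above: remove fixed points with Hopf's theorem, turn the result into bonuses, and have players report one another's strategies. The new difficulty is that all players draw on one fund, which must suffice even when reports disagree, and nobody may gain by misreporting to enlarge his share.

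#### 1.2.2 On dominance solvability and maximality

For a strict equilibrium, Theorem 2 gives the reserve for iterated strict dominance as a min-max over ways of contracting the strategy space to the target. It can be strictly larger than the reserve for uniqueness. By contrast, any strict equilibrium can be made the only maximal state with an arbitrarily small reserve. Both constructions may charge signers large amounts away from the solution.

#### 1.2.3 On the stag hunt

In a stag hunt, uniqueness and dominance solvability have the same price (Theorem 3). It is the peak expected loss of the adopters along the best path from universal defection to universal adoption. For two players this is a Nash product divided by a sum of deviation losses. In Avramopoulos's two-player example, his insurance needs a reserve above $1$, and the optimum is $1/22$. For a local adoption game on a square grid with $n$ players, the optimum is of order $\sqrt n$, while insuring every adopter takes order $n$.

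### 1.3 Overview of the rest of this paper

Section 2 sets up the model. Section 3 treats uniqueness, Section 4 dominance and maximality, and Section 5 stag hunts. Section 6 covers further literature and Section 7 concludes. One topological proof is in Appendix A.

## 2 Game theory preliminaries

### 2.1 Games, regret, and critical elements

Let $\Gamma$ have $n\ge2$ players, finite strategy sets $S_i$ with $|S_i|\ge2$, and payoffs $u_i$ in a common monetary unit. Write $X_i=\Delta(S_i)$ and $X=\prod_iX_i$, and extend payoffs multilinearly. The *total regret* is

$$r(x)=\sum_i\Big(\max_{s_i}u_i(s_i,x_{-i})-u_i(x)\Big).$$

The *margin* of a strict equilibrium is the smallest loss from a unilateral deviation to another pure strategy.

A point $x$ is a *critical element* of a continuous field $G:X\to\prod_i\mathbb R^{S_i}$ if $(y-x)\cdot G(x)\le0$ for all $y\in X$. The Nash equilibria are the critical elements of the payoff field $F$, where $F_i(x)=(u_i(s_i,x_{-i}))_{s_i\in S_i}$. They are also the fixed points of the *projection map* $f(x)=\pi(x+F(x))$, where $\pi$ is the Euclidean projection onto $X$. The projection inequality gives

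$$(f(x)-x)\cdot F(x)\ge\|f(x)-x\|^2. \tag{1}$$

### 2.2 The fixed point index

Let $h$ be a continuous self-map of a compact convex set $Y$, and let $O$ be open in $Y$ with no fixed point on its boundary in $Y$. The integer $\operatorname{ind}(h,O)$ has the following standard properties (McLennan, 2018).

- **Normalization and additivity.** We have $\operatorname{ind}(h,Y)=1$. If finitely many disjoint open subsets of $O$ contain all fixed points in $O$, their indices sum to that of $O$. A set of nonzero index contains a fixed point.
- **Homotopy.** The index is constant along a homotopy with no fixed points on the boundary of $O$.
- **Commutativity.** If $Y'$ is compact and convex and $a:Y'\to Y$ and $b:Y\to Y'$ are continuous, then $\operatorname{ind}(a\circ b,O)=\operatorname{ind}(b\circ a,a^{-1}(O))$.

We also use **Hopf's extension theorem** (Hirsch, 1976, Chapter 5) in the following form. Suppose $\dim Y\ge2$, and $O$ is connected, lies in the relative interior of $Y$, and has index zero. Then some continuous field, parallel to the affine hull of $Y$, has no zero in $O$ and equals $h-\mathrm{id}$ outside a compact subset of $O$.

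The index of an open subset of $X$ means its index under $f$. The index of an isolated equilibrium is that of a small neighborhood. A strict equilibrium is isolated and has index $+1$, because $f$ is constant near it.

For $B>0$, the components of $\{r<B\}$ are open in $X$, and $r=B$ on their boundaries. Only finitely many of them meet the compact set of equilibria, and their indices sum to $1$.

### 2.3 Mechanisms and their reserves

**Definition 1.** A *mechanism* specifies for each player $i$:

- a finite set $M_i\supseteq S_i$, whose new elements are called *contracts*;
- a map $\ell_i:M_i\to X_i$ that is the identity on $S_i$;
- a transfer $t_i:\prod_jM_j\to\mathbb R$ that vanishes whenever $m_i\in S_i$.

The *induced game* has payoffs $U_i(m)=u_i(\ell(m))+t_i(m)$. The *reserve* of the mechanism is $\max_m\sum_it_i(m)$.

Thus a contract commits its signer to the lottery $\ell_i(m_i)$, and a player who signs nothing neither pays nor is paid. Extending each $\ell_i$ linearly, we call $\ell(\sigma)\in X$ the *outcome* of a mixed profile $\sigma$ of the induced game.

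Transfers contingent on the realized lotteries would add nothing, since taking expectations preserves payoffs and cannot raise the reserve. The definition includes Avramopoulos's insurance. It excludes his election, in which one player's commitment depends on the votes of the others.

Following him, we consider two directed graphs on the pure profiles of a game. In the first, the arcs are the strictly profitable unilateral deviations. In the second, they are the unilateral deviations that do no harm to the deviator. A profile is *weakly maximal* (respectively *strongly maximal*) if, in the first (second) graph, it is reachable from every profile that it reaches.

**Definition 2.** For an equilibrium $x^*$ of $\Gamma$, the numbers $R_{\rm NE}(x^*)$, $R_{\rm dom}(x^*)$, and $R_{\max}(x^*)$ are the infima of the reserves of mechanisms in whose induced game $x^*$, played without contracts, is respectively:

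1. the only Nash equilibrium, pure or mixed;
2. the only profile that survives iterated elimination of strategies strictly dominated by pure or mixed strategies;
3. the only weakly maximal and the only strongly maximal state.

Clearly $R_{\rm NE}\le R_{\rm dom}$. Adding to $u_i$ a function of the other players' strategies changes none of the three numbers.

## 3 The reserve for a unique equilibrium

**Theorem 1.** *Let $x^*$ be an isolated equilibrium of index $+1$. Then*

$$R_{\rm NE}(x^*)=\inf\big\{B>0:\ \text{every component of }\{r<B\}\text{ that misses }x^*\text{ has index }0\big\}.$$

*The infimum is the same if, for any fixed $\varepsilon>0$, we require all transfers to be at least $-\varepsilon$ and all contracts to be strictly inferior replies to $x^*$.*

Lemmas 1 and 2 give the lower bound, and Lemmas 3 and 4 the upper bound.

### 3.1 Equilibria that a reserve cannot remove

**Lemma 1.** *If a mechanism has reserve $b$, the outcome $x$ of any equilibrium $\sigma$ of the induced game satisfies $r(x)\le b$.*

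*Proof.* Player $i$ may play any $s_i$ without a contract, so $u_i(x)+\mathbb E_\sigma t_i\ge\max_{s_i}u_i(s_i,x_{-i})$. Sum over $i$. ∎

**Lemma 2.** *Let $O$ be a component of $\{r<B\}$ with nonzero index. Every mechanism with reserve less than $B$ has an equilibrium whose outcome lies in $O$.*

*Proof.* Let $\Sigma=\prod_i\Delta(M_i)$, let $\iota:X\to\Sigma$ be the inclusion, and put $O'=\ell^{-1}(O)$. On the boundary of $O'$ we have $r\circ\ell=B$.

For $\lambda\in[0,1]$, let $F^\lambda$ and $f^\lambda$ be the payoff field and projection map of the induced game with transfers $\lambda t$. By Lemma 1, no $f^\lambda$ has a fixed point on the boundary of $O'$. Hence $\operatorname{ind}(f^1,O')=\operatorname{ind}(f^0,O')$.

Put $h=\iota\circ f\circ\ell$. Let $\sigma$ be on the boundary of $O'$, and let $x=\ell(\sigma)$. By (1),

$$(h(\sigma)-\sigma)\cdot F^0(\sigma)=(f(x)-x)\cdot F(x)>0.$$

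Also $(f^0(\sigma)-\sigma)\cdot F^0(\sigma)>0$, by (1) for the game with zero transfers. So the linear homotopy from $f^0$ to $h$ has no boundary fixed point.

Since $\ell\circ\iota$ is the identity, commutativity gives $\operatorname{ind}(h,O')=\operatorname{ind}(f,O)\ne0$. Therefore $f^1$ has a fixed point in $O'$. ∎

### 3.2 Subsidy schedules

Suppose for a moment that the insurer could observe the mixed profile and subsidize each strategy accordingly.

**Definition 3.** A *$B$-schedule* for $x^*$ is a continuous map $g:X\to\prod_i\mathbb R_{\ge0}^{S_i}$ such that $g$ vanishes near $x^*$, $x\cdot g(x)<B$ for all $x$, and $x^*$ is the only critical element of $F+g$.

**Lemma 3.** *Let $x^*$ be isolated with index $+1$. If every component of $\{r<B\}$ that misses $x^*$ has index zero, then $x^*$ has a $B$-schedule.*

The proof is in Appendix A. The idea is that paying each strategy its shortfall from a best reply costs exactly $r(x)$ and makes everyone indifferent. A small further subsidy can then push play in any direction, and Hopf's theorem supplies directions that never vanish.

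### 3.3 From a schedule to a finite mechanism

**Lemma 4.** *Suppose $x^*$ has a $B$-schedule $g$, and let $\varepsilon>0$. Some mechanism with reserve at most $B$ and transfers at least $-\varepsilon$ has $x^*$ as its only equilibrium, and all its contracts are strictly inferior replies to $x^*$.*

*Proof.* Choose $\eta>0$ with $x\cdot g(x)+(n+1)\eta\le B$ on $X$. For $z\in X$ and $q\in X_i$, define a cap and a capped subsidy by

$$c_i(z)=z_i\cdot g_i(z)+\eta,\qquad \tau_i(q,z)=\min\{q\cdot g_i(z),\,c_i(z)\}.$$

The subsidy is nonnegative, concave in $q$, and zero when $z=x^*$.

*Step 1: Small errors are harmless.* We claim that some $\delta>0$ has the following property:

$$\text{if }\|z-x\|\le2\delta\text{ and each }x_i\text{ maximizes }u_i(\cdot,x_{-i})+\tau_i(\cdot,z),\text{ then }x=x^*. \tag{2}$$

For small $\delta$ the cap is slack at $x_i$. Then $x_i$ is a local, and hence global, maximizer of the linear function $q\mapsto q\cdot(F_i(x)+g_i(z))$.

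Suppose there were counterexamples $(x,z)$ with $\delta\to0$. Their limit points would be critical for $F+g$, so both $x$ and $z$ would tend to $x^*$. Eventually $g(z)=g(x)=0$. Then $x$ itself is critical for $F+g$ and equals $x^*$, a contradiction.

*Step 2: Reports.* We use a quadratic scoring rule with a dead zone. Let $y,w$ both lie in $X$ or both in $X_{-1}$, and let the *default* $y^*$ be $x^*$ or $x^*_{-1}$ accordingly. For $\kappa\ge0$ put

$$Q_\kappa(y,w)=2(y-y^*)\cdot(w-y^*)-\|y-y^*\|^2-2\kappa\|y-y^*\|.$$

The default scores zero. Against a random $w$ with mean $\bar w$, the unique best report is obtained by moving $\bar w$ a distance $\kappa$ toward $y^*$, stopping if $y^*$ is reached.

Consider first an auxiliary game with compact strategy spaces. Every player names a lottery $q_i\in X_i$. Player 1 also reports $y\in X_{-1}$ and $z\in X$, and player 2 also reports $z'\in X$. Player $i$ receives $u_i(q)+t_i$, where

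$$\begin{aligned}
t_1&=\min\{\tau_1(q_1,z'),\,c_1(z)\}+\gamma Q_\delta(y,q_{-1})+\gamma Q_0(z,z'),\\
t_2&=\tau_2(q_2,z)+\gamma Q_\delta\big(z',(q_1,y)\big),\\
t_i&=\tau_i(q_i,z)\qquad(i\ge3).
\end{aligned}$$

Take $\gamma>0$ so small that the absolute values of the three scoring terms always sum to at most $\min\{\eta,\varepsilon/2\}$. All subsidies are capped according to the single report $z$. Hence at every profile

$$\sum_it_i\le\sum_ic_i(z)+\eta\le B. \tag{3}$$

*Step 3: Every mixed equilibrium of the auxiliary game has outcome $x^*$.* Let $x$ be the mean of $q$ in such an equilibrium.

The report $y$ affects player 1's payoff only through its score. So $y$ is deterministic and within $\delta$ of $x_{-1}$. Likewise $z'$ affects player 2's payoff only through its score. So $z'$ is deterministic and within $\delta$ of $(x_1,y)$, and hence within $2\delta$ of $x$.

The report $z$ enters two terms of $t_1$. Since $\tau_1(\cdot,z')\le c_1(z')$, the choice $z=z'$ maximizes the subsidy term. It is also the unique maximizer of the score. Thus $z=z'$ almost surely.

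No player's own score depends on his own lottery. Therefore each $q_i$ almost surely maximizes the concave function $u_i(\cdot,x_{-i})+\tau_i(\cdot,z)$, and so does its mean $x_i$. By (2), $x=x^*$.

*Step 4: Finitely many contracts.* For an integer $k\ge2/\varepsilon$, restrict each lottery and each report to a finite $1/k$-net, including the defaults in the nets of reports. The contracts are all combinations of these choices. A signer receives $t_i$ less a premium of $1/k$.

A nonsigner receives nothing. In computing the others' transfers, he is treated as naming his pure strategy and making the default reports. The bound (3) still holds, and all transfers are at least $-\varepsilon$.

A player's payoff in this mechanism is at most his payoff in the auxiliary game, and for a contract it is exactly $1/k$ less. So at an equilibrium of the mechanism, viewed in the auxiliary game, no deviation to a point of the net gains more than $1/k$. Payoffs are continuous, so every weak limit point of such equilibria as $k\to\infty$ is an equilibrium of the auxiliary game. By compactness and Step 3, we can fix $k$ such that every equilibrium outcome of the mechanism is within $\delta$ of $x^*$.

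*Step 5: Nobody signs.* Take any equilibrium of this mechanism, with outcome $x$. The mean $x_{-1}$ is in the dead zone, so $y$ is the default with probability one. Then $(x_1,y)$ is in the dead zone, so $z'=x^*$ with probability one. Player 1's subsidy is then zero whatever he reports, so $z=x^*$ with probability one.

Against these strategies any contract earns no subsidy, has a nonpositive expected score, and costs the premium. It is strictly worse than playing its lottery without signing. Hence nobody signs, and $x$ is an equilibrium of $\Gamma$. Property (2) with $z=x^*$ gives $x=x^*$. The induced game is finite and so has an equilibrium, which must be $x^*$. ∎

*Proof of Theorem 1.* Suppose a mechanism with reserve $b$ makes $x^*$ unique. By Lemma 2, every $B>b$ belongs to the set in the theorem. Conversely, for each $B$ in that set, Lemmas 3 and 4 give a mechanism of the required kind with reserve at most $B$. ∎

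## 4 The reserves for dominance solvability and maximality

In this section $s^*$ is a strict equilibrium.

### 4.1 Contractions of the strategy space

**Definition 4.** A *redirection* $P$ consists of maps $P_i:S_i\to X_i$ with $P_i(s_i^*)=s_i^*$. Writing $P(s)=(P_i(s_i))_i$, its *liability* is

$$\Lambda(P)=\max_{s}\sum_i\Big(u_i\big(s_i,P(s)_{-i}\big)-u_i\big(P(s)\big)\Big),$$

where $s$ ranges over the pure profiles. A *contraction* is a continuous path $(P^\theta)_{\theta\in[0,1]}$ of redirections from the identity to the constant map $s^*$.

The liability is the net cost of having each player use $P_i(s_i)$ while guaranteeing him what $s_i$ would have earned. Taking $s=s^*$ shows that $\Lambda\ge0$.

**Theorem 2.** *For a strict equilibrium $s^*$,*

$$R_{\rm dom}(s^*)=\inf_{\text{contractions}}\ \max_{\theta\in[0,1]}\Lambda(P^\theta).$$

*Proof. Lower bound.* Suppose iterated elimination leaves only $s^*$. The order of elimination is immaterial in a finite game, so remove one strategy at a time. This gives product sets $M^0\supset\dots\supset M^K=\{s^*\}$. The strategy removed from $M^k$, say by player $j$, is dominated against $M^k_{-j}$ by some $\nu\in\Delta(M_j^{k+1})$.

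Define maps $H_i^k:S_i\to\Delta(M_i^k)$ as follows. Let $H_i^0$ be the inclusion, and obtain $H^{k+1}$ from $H^k$ by moving all mass on the removed strategy to $\nu$. Interpolate linearly for $\theta\in[k,k+1]$. By induction, for such $\theta$ the strategy $H_i^\theta(s_i)$ is supported on $M_i^k$, and

$$U_i\big(H_i^\theta(s_i),m_{-i}\big)\ge U_i(s_i,m_{-i})\qquad\text{for all }m_{-i}\in M^k_{-i}.$$

The strategies $s_i^*$ are never removed. Hence $P_i^\theta=\ell_i\circ H_i^\theta$ is a contraction, after rescaling time. Averaging the inequality over $H^\theta(s)_{-i}$ gives

$$\mathbb E_{H^\theta(s)}\,t_i\ \ge\ u_i\big(s_i,P^\theta(s)_{-i}\big)-u_i\big(P^\theta(s)\big).$$

Summing over $i$ shows that $\Lambda(P^\theta)$ is at most the reserve.

*Upper bound.* Fix $\varepsilon>0$ and a contraction whose liability never exceeds $B$. Take a large integer $K$. Then take $\eta>0$ such that $nK\eta\le\varepsilon/2$ and $K\eta$ is below the margin of $s^*$.

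For $s_i\ne s_i^*$ and $1\le k\le K$, offer a contract $(s_i,k)$ of *level* $k$ with lottery $P_i^{k/K}(s_i)$. Regard $s_i$ itself as $(s_i,0)$. The strategy $s_i^*$ has no level. The nominal transfer to a player using $(s_i,k)$ is

$$\hat t_i(m)=u_i\big(s_i,\ell(m)_{-i}\big)-u_i\big(\ell(m)\big)+k\eta,$$

which is zero at level $0$. A player using $s_i^*$ has $\hat t_i=0$.

Call a player *ahead* if his level exceeds the lowest level in use by at least two. Such a player holds a contract. The actual transfers are the nominal ones, except that if anyone is ahead, the first such player is also fined $\max\{0,\sum_j\hat t_j(m)\}$.

If someone is ahead, the net payout is at most zero. Otherwise all levels in use lie in some set $\{k,k+1\}$. Then $\ell(m)$ is close to $P^{k/K}(s)$, where $s$ lists the players' underlying pure strategies. By uniform continuity, for large $K$ the payout is at most $B+\varepsilon/2+nK\eta\le B+\varepsilon$.

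Suppose $k<K$ and all levels below $k$ have been eliminated. A player at level $k$ or $k+1$ is then never ahead. So $(s_i,k+1)$ always pays exactly $\eta$ more than $(s_i,k)$, and level $k$ is eliminated.

After $K$ rounds, every remaining strategy of player $i$ has lottery $s_i^*$. The contract $(s_i,K)$ then pays $u_i(s_i,s^*_{-i})+K\eta<u_i(s^*)$. One more round leaves only $s^*$. ∎

**Corollary 1.** *If a strict equilibrium $s^*$ solves the Minty inequality $(s^*-x)\cdot F(x)\ge0$ for all $x\in X$, then $R_{\rm dom}(s^*)=0$.*

*Proof.* Contract along straight lines. At $x=(1-\theta)s+\theta s^*$ with $\theta<1$, the sum in Definition 4 is $(s-x)\cdot F(x)=-\frac{\theta}{1-\theta}(s^*-x)\cdot F(x)\le0$. The case $\theta=1$ follows by continuity. ∎

### 4.2 Dominance can cost more than uniqueness

**Proposition 1.** *In the symmetric bimatrix game with payoff matrix*

$$\begin{pmatrix}0&4&8&0\\8&0&4&0\\4&8&0&0\\5&5&5&1\end{pmatrix},$$

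*the strict equilibrium $s^*=(4,4)$ has $R_{\rm NE}(s^*)=0<R_{\rm dom}(s^*)$.*

The upper left block is a rescaled example of Moulin and Vial (1978).

*Proof.* Read the strategies $1,2,3$ cyclically. Against $y$, a strategy $j\le3$ does as well as strategy 4 only if $y_{j-1}-y_j\ge1/4$. So if one player uses $j$ in equilibrium, the other uses $j-1$, and the first uses $j-2$. He then uses all three strategies, which requires $y_1>y_2>y_3>y_1$. Hence $s^*$ is already the only equilibrium.

Now draw $s$ uniformly from the six off-diagonal profiles of the block. Given his own component, a player expects $6$ from playing it and at most $5$ from anything else. For a redirection $P$, let $\xi$ be the largest probability that any $P_i(j)$, with $j\le3$, puts on strategies other than $j$.

Average the sum in Definition 4 over $s$. If each opponent played $s_{-i}$, the average would be at least $\xi/3$. Replacing $s_{-i}$ by $P(s)_{-i}$ changes each player's term by at most $16\xi^2$. Thus $\Lambda(P)\ge\xi/3-32\xi^2$. Every contraction passes through $\xi=1/192$, where this bound equals $1/1152$. ∎

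### 4.3 Maximality is free

**Proposition 2.** *Every strict equilibrium $s^*$ has $R_{\max}(s^*)=0$.*

*Proof.* Let $\eta>0$ be below the margin of $s^*$. A contract names a pure strategy and one side of a coin for each other player. Each pair of signers plays matching pennies for a stake exceeding $\eta$ plus the range of payoffs in $\Gamma$. In addition, each signer receives $\eta$ if $\ell(m)\ne s^*$ and pays $\eta$ otherwise. The bets sum to zero, so the reserve is at most $n\eta$.

The profile $s^*$ remains strict, so no arc leaves it in either graph. It suffices to reach it from every profile by strict improvements.

Suppose $\ell(m)\ne s^*$. Let the nonsigners sign one by one, each keeping his strategy and winning all his bets. Next take a player $i$ whose strategy is not $s_i^*$, and any $j\ne i$. If $i$ is winning their bet, let $j$ turn his coin. Then $i$ gains by turning his own coin and switching to $s_i^*$ in the same move. Repeating this reaches $\ell(m)=s^*$.

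Once $\ell(m)=s^*$, if any signers remain, one of them has nonpositive winnings. He gains by playing $s_i^*$ without a contract. Repeating this reaches $s^*$. ∎

## 5 The stag hunt as a mountain pass problem

### 5.1 A formula for the reserve

In a stag hunt each player either adopts ($A$) or defects ($D$), and we normalize the payoff of defection to zero. A mixed profile is a vector $p\in[0,1]^n$ of adoption probabilities. Player $i$'s expected payoff $d_i(p)$ from adopting is independent of $p_i$ and nondecreasing in the other coordinates, with $d_i(\mathbf 0)<0<d_i(\mathbf 1)$. Define the *adopters' loss* and its *pass height* by

$$L(p)=\sum_ip_i\max\{0,-d_i(p)\},\qquad \mu=\inf_{p(\cdot)}\ \max_\theta L(p(\theta)).$$

The infimum is over all continuous paths from $\mathbf 0$ to $\mathbf 1$ in the cube, monotone or not.

**Theorem 3.** *In every stag hunt, $R_{\rm NE}(A^n)=R_{\rm dom}(A^n)=\mu$.*

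*Proof.* A redirection is determined by the probabilities $p_i$ that $P_i(D)$ assigns to $A$. So a contraction is a path from $\mathbf 0$ to $\mathbf 1$. If $J$ is the set of defectors at $s$, then $P(s)\ge p$, and the sum in Definition 4 is

$$-\sum_{i\in J}p_i\,d_i(P(s))\le L(p).$$

Theorem 2 gives $R_{\rm NE}\le R_{\rm dom}\le\mu$.

Conversely, suppose a mechanism with reserve less than $B$ makes $A^n$ the only equilibrium. Let $O$ be the component of $\{L<B\}$ that contains $\mathbf 0$.

Subtract a tax $\lambda\ge0$ from the payoff of adoption in $\Gamma$. At any equilibrium of the taxed game, $p_i>0$ implies $d_i(p)\ge\lambda$, so $L(p)=0$. No such equilibrium lies on the boundary of $O$. For large $\lambda$ the only equilibrium is $\mathbf 0$. By homotopy, $O$ has index $1$.

We have

$$r(p)=L(p)+\sum_i(1-p_i)\max\{0,d_i(p)\}\ge L(p).$$

Hence every component of $\{r<B\}$ that meets $O$ lies inside it. By additivity, one of these components has nonzero index, and by Lemma 2 it contains $\mathbf 1$. The connected open set $O$ therefore contains a path from $\mathbf 0$ to $\mathbf 1$, so $\mu<B$. ∎

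For comparison, call a mechanism *blanket insurance* if it offers every player an adoption contract that strictly dominates $D$, as Avramopoulos's does. When the players in $J$ sign and the rest defect, an insurer that covers each signer's loss pays out $L(\mathbf 1_J)$, apart from small premiums and bonuses. Such insurance therefore has a reserve of about $\max_JL(\mathbf 1_J)$, the highest vertex of the same landscape.

### 5.2 Two players and risk dominance

**Corollary 2.** *Let a $2\times2$ game have strict equilibria $(A,A)$ and $(D,D)$, at which player $i$ loses $a_i$ and $b_i$, respectively, by deviating. Put $w=a_1+a_2+b_1+b_2$. For both $R=R_{\rm NE}$ and $R=R_{\rm dom}$,*

$$R(A,A)=\frac{b_1b_2}{w},\qquad R(D,D)=\frac{a_1a_2}{w}.$$

*In particular, $(A,A)$ is strictly cheaper if and only if it risk dominates $(D,D)$ in the sense of Harsanyi and Selten (1988), that is, $a_1a_2>b_1b_2$.*

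*Proof.* Subtracting from $u_i$ a function of the opponent's strategy gives a stag hunt with $d_i(p)=(a_i+b_i)p_{3-i}-b_i$. Let $p^\circ=(b_2/w,\,b_1/w)$. Then

$$L(p)\ge-p_1d_1(p)-p_2d_2(p)=\frac{b_1b_2}{w}-w\,(p_1-p_1^\circ)(p_2-p_2^\circ).$$

Every path crosses the line $p_1=p_1^\circ$, so $\mu\ge b_1b_2/w$.

The mixed equilibrium is $\bar p=\big(\tfrac{b_2}{a_2+b_2},\tfrac{b_1}{a_1+b_1}\big)\ge p^\circ$. The inequality above is an equality for $p\le\bar p$, and $L=0$ for $p\ge\bar p$. So the polygonal path through $\mathbf 0,p^\circ,\bar p,\mathbf 1$ attains the bound. Exchanging $A$ and $D$ gives the second formula. ∎

Avramopoulos's example has $a_i=10$ and $b_i=1$, which gives the value $1/22$ quoted in the introduction.

### 5.3 Large populations and networks

**Corollary 3.** *Suppose an adopter earns $\varphi(y)$ when a fraction $y$ of the others adopt, where $\varphi$ is a fixed nondecreasing Lipschitz function with $\varphi(0)<0<\varphi(1)$. Then both $\mu$ and $\max_JL(\mathbf 1_J)$ equal*

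$$n\max_{0\le y\le1}\big(-y\,\varphi(y)\big)+O(\sqrt n).$$

*Proof.* Let $y$ be the average of the $p_i$. The fraction of other players who adopt has mean $y+O(1/n)$ and variance $O(1/n)$. Hence $L(p)=ny\max\{0,-\varphi(y)\}+O(\sqrt n)$, uniformly in $p$. Every path takes every value of $y$, and the vertices take all multiples of $1/n$. ∎

So covering every adopter's loss is asymptotically optimal in a well-mixed population. When interaction is local, it can be far from optimal.

The *bisection width* of a graph is the least number of edges leaving a set of $\lfloor n/2\rfloor$ vertices. The *cutwidth* is the minimum, over orderings of the vertices, of the largest number of edges leaving an initial segment.

**Corollary 4.** *Let the players be the vertices of a graph with edge set $E$ and no isolated vertex. Suppose an adopter earns $1/4$ minus the number of his defecting neighbors. Then*

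$$\tfrac18\,(\text{bisection width})\le\mu\le\text{cutwidth},\qquad\text{whereas}\qquad\max_JL(\mathbf 1_J)\ge\tfrac38|E|.$$

*Proof.* The loss $L(p)$ is at most the expected number of edges between adopters and defectors. Raising the coordinates one at a time in an optimal order gives the upper bound on $\mu$.

On any path, the $\lfloor n/2\rfloor$-th largest coordinate equals $1/2$ at some time. At that time there is a set $J$ of $\lfloor n/2\rfloor$ players with $p_i\ge1/2$ on $J$ and $p_i\le1/2$ elsewhere. A member of $J$ with $k\ge1$ neighbors outside $J$ contributes at least $\frac12(\frac k2-\frac14)\ge\frac k8$ to $L$. This gives the lower bound.

Finally, some cut has at least $|E|/2$ edges, and $k-\frac14\ge\frac34k$ for $k\ge1$. ∎

On a square grid both widths are of order $\sqrt n$, while $|E|$ is of order $n$.

## 6 Other related work

### 6.1 On contracting with externalities

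Segal (2003) shows how a principal secures participation by divide-and-conquer offers. Halac, Kremer, and Winter (2020) study a firm that raises capital in a unique equilibrium, with a budget constraint that also applies away from equilibrium. Shen and Zou (2018) obtain coordination at vanishing expected cost in global games. The objective in these papers is the principal's cost or profit in equilibrium, whereas ours is the largest possible payout.

The use of many small steps of elimination, backed by fines on players who are out of step, is in the spirit of Abreu and Matsushima (1992). In our construction the fines are there to keep the insurer solvent.

### 6.2 On topological and combinatorial thresholds

Chazal, Skraba, and Patel (2012) measure the robustness of zeros of a vector field by following degrees as sublevel sets of its norm merge. Theorem 1 has the same form, with total regret in place of the norm and mechanisms in place of perturbations.

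Montanari and Saberi (2010) show that a min-max quantity related to cutwidth governs how long noisy dynamics take to spread an innovation. Corollary 4 finds a similar quantity governing the capital needed to secure adoption in a single round of play.

## 7 Concluding remarks

Counting only the payments that are made assigns every strict equilibrium the same price, zero. Counting the money that must be available gives an exact price that differs between equilibria and, in $2\times2$ coordination games, ranks them by risk dominance. It also separates solution concepts. Improvement paths to a strict equilibrium can be provided almost for free, but removing the competing equilibria may take a substantial reserve.

Our lower bounds hold for every mechanism in Definition 1, and hence for any narrower class. The matching constructions need enforceable lotteries, and we have not bounded the number of contracts they use. We have not determined the optimal reserves when contracts must prescribe pure strategies, nor the reserve for dominance solvability when fines must be small.

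## A Construction of the subsidy schedule

*Proof of Lemma 3.* The set $Z$ of equilibria other than $x^*$ is compact. If it is empty, take $g=0$. Otherwise let $W=\{r<B\}\setminus\{x^*\}$.

*Neighborhoods of index zero.* Since $\dim X\ge2$, deleting $x^*$ does not disconnect its component of $\{r<B\}$. That component has index $1$, because all the others have index zero.

Let $W_1,\dots,W_k$ be the components of $W$ that meet $Z$. Each $Z\cap W_j$ is compact. Cover it with finitely many small balls and join them by thin neighborhoods of paths in $W_j$. This gives a connected open set $O_j\supseteq Z\cap W_j$ whose closure lies in $W_j$.

By additivity, every $O_j$ has index zero. In the punctured component this uses the assumption that $x^*$ has index $+1$. Put $O=\bigcup_jO_j$. Choose a continuous $\alpha:X\to[0,1]$ that equals $1$ on the closure of $O$ and has compact support $K\subset W$.

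*A field without zeros.* Fix a fully mixed profile $\bar x$ and put $f_\lambda=(1-\lambda)f+\lambda\bar x$. The compact set $K\setminus O$ contains no equilibrium. By (1), there is $\lambda\in(0,1)$ such that

$$(f_{\lambda'}(x)-x)\cdot F(x)>0\qquad\text{for all }x\in K\setminus O\text{ and }0\le\lambda'\le\lambda. \tag{4}$$

The boundary of $O_j$ lies in $K\setminus O$, so $\operatorname{ind}(f_\lambda,O_j)=0$ by homotopy.

All fixed points of $f_\lambda$ are fully mixed. Hence the fully mixed part of $O_j$ also has index zero under $f_\lambda$. That part is connected, because any path in $O_j$ can be pushed slightly toward $\bar x$.

Apply Hopf's theorem in each of these parts. We obtain a continuous field $V$, parallel to the affine hull of $X$, with no zero in $O$. It equals $f_\lambda-\mathrm{id}$ outside a compact set of fully mixed points of $O$.

By (4), $V$ has no zero on $K\setminus O$ either. At every $x$, a sufficiently short step along $V(x)$ stays in $X$. Indeed, either $x$ is fully mixed or $x+V(x)=f_\lambda(x)$.

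*The schedule.* Let $e(x)$ have coordinates $\max_{s_i'}u_i(s_i',x_{-i})-u_i(s_i,x_{-i})$. Then $e\ge0$ and $x\cdot e(x)=r(x)$. With $v=\max_x\|V(x)\|_\infty$ and $\eta>0$, set

$$g=\alpha\,\big(e+\eta(V+v\mathbf 1)\big).$$

This map is continuous and nonnegative, and it vanishes outside $K$, in particular near $x^*$. On $K$ we have $x\cdot g(x)\le\max_Kr+2n\eta v$, which is below $B$ for small $\eta$.

Up to a constant in each player's block of coordinates, $F+g$ equals

$$G=(1-\alpha)F+\alpha\eta V.$$

So the two fields have the same critical elements. On $O$ we have $V\cdot G=\eta\|V\|^2>0$. On $K\setminus O$ we have $V\cdot G>0$ by (4). Since $V$ is a feasible direction, no point of $K$ is critical. Outside $K$ we have $G=F$, and the only equilibrium there is $x^*$. ∎
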